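# A Smoothed Analysis of Lagrangean Decomposition for Robust Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Lagrangean decomposition bound of Baumann, Buchheim, and Ilyina equals the robust optimum. Suppose that the $n$ nominal costs are independent with densities at most $\phi$, that adjacent feasible solutions differ in at most $L$ variables, and that the risk term has discrete curvature at most $\gamma$. We show that a duality gap occurs with probability at most $160L\gamma\phi n$, which is best possible up to the constant. For the selection of a fixed fraction of items with uniform costs and equal variances, we determine the radius at which the branch and bound-trees jump from linear to exponential size. For any fixed radius, the random spanning tree instances of Baumann et al. have no gap with high probability, while second-order cone bounds require superpolynomial trees. For paths in grids with exponential vertex weights, the decomposition itself requires superpolynomial trees.

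## 1 Introduction

When the costs of a combinatorial problem are only known to lie in a set $\mathcal U$, a common choice is to minimize the worst case. If $\mathcal U=c+\mathcal U_0$ for a nominal cost vector $c$, the problem reads

$$\min\ f(x):=c^\top x+h(x)\quad\text{s.t. } x\in X\subseteq\{0,1\}^n, \tag{R}$$

with risk term $h(x)=\max_{u\in\mathcal U_0}u^\top x$. Baumann, Buchheim, and Ilyina [3] solve (R) by branch and bound. Their lower bound is the maximum over $\lambda\in\mathbb R^n$ of

$$LD(\lambda)=\min_{x\in\{0,1\}^n}\big(f(x)-\lambda^\top x\big)+\min_{y\in X}\lambda^\top y .$$

The left subproblem ignores $X$ and the right one ignores the risk, so a gap is to be expected. It already occurs for $X=\{(1,0),(0,1)\}$ and $f(x)=\sqrt{x_1+x_2}$. This example, however, rests on a tie. We ask whether the gap survives when the nominal costs are slightly random.

**Ellipsoidal Uncertainty** An ellipsoid of radius $\Omega$ gives $h(x)=\Omega\sqrt{x^\top Ax}$. In the uncorrelated case $A=\mathrm{Diag}(a)$, the decomposition bound agrees with the bound obtained from $\operatorname{conv}(X)$ and all polymatroid inequalities of Atamtürk and Narayanan [1]. Experiments in [3] show a large advantage over second-order cone programming (SOCP). The SOCP solver fails on some spanning tree instances with 30 vertices, whereas the decomposition handles 600. We are not aware of a theorem explaining this difference.

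**Random Instances** Dey, Dubey, and Molinaro [7] prove polynomial tree sizes for random linear binary programs with a fixed number of constraints. Dey, Molinaro, and Xu [9] obtain quasi-polynomial trees for dual decomposition on random two-stage packing programs. In both papers the objective is linear and the constraints are random.

For arbitrary $X$, the isolating lemma of Beier and Vöcking [4] separates the best from the second best solution, and Friedlander [10] bounds the stability radius under Gaussian noise. These results control the single closest tie. Using only that information in our argument would lose a factor of $n$ and would give nothing for ellipsoids of fixed radius.

**Our Contribution** We construct explicit multipliers and bound the probability that they fail to close the gap. The set $X$ and the function $h$ are arbitrary. They enter only through the length of the edges of $\operatorname{conv}(X)$ and a curvature parameter, and the resulting bound is tight up to a constant factor.

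For example, consider any matroid with bounded uncorrelated variances such that every basis has variance of order $n$. If the costs are independent with bounded densities, a gap occurs with probability $O(\Omega/\sqrt n)$. If $\Omega$ is at most a small multiple of $\sqrt n$, then at any fixed confidence level only $O(n)$ nodes have a bound below the optimum, whichever variables are chosen for branching.

Section 2 contains these general results. Section 3 treats three applications: a sharp threshold for the selection problem, a separation from SOCP on the spanning tree instances of [3], and a negative result for paths in vertex-weighted grids.

## 2 The Duality Gap of the Decomposition

We assume $|X|\ge2$ and denote an optimal solution of (R) by $x^*$ and its value by $f^*$. Binary vectors are identified with sets, and $x\triangle y$ is the set of coordinates in which $x$ and $y$ differ. We write w.h.p. for "with probability tending to one".

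A node of a branch and bound-tree fixes some variables in both subproblems. Its *bound* is the maximum of the resulting function $LD$, and the node is *critical* if its bound is less than $f^*$. Every run has to branch on the critical nodes that it creates. A run starting with an optimal incumbent branches on no others. We call a tree *complete* if none of its leaves is critical. There is a *duality gap* if the root is critical.

**Lemma 1.** *Let $x^j$ be binary vectors respecting the fixings of a node. If a convex combination $\sum_j\mu_jx^j$ lies in the convex hull of the feasible solutions of the node, then the bound of the node is at most $\sum_j\mu_jf(x^j)$. In particular, a node containing $y,y'\in X$ has bound at most $\frac12\big(f(y\cup y')+f(y\cap y')\big)$.*

*Proof.* Let $z=\sum_j\mu_jx^j$. For every $\lambda$, the left minimum is at most $\sum_j\mu_jf(x^j)-\lambda^\top z$ and the right minimum is at most $\lambda^\top z$. □

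We will combine this lemma with the inequality

$$\tfrac12\big(\sqrt{1+u}+\sqrt{1-u}\big)\le 1-u^2/8\qquad(0\le u\le1). \tag{1}$$

### 2.1 General Case

We say that $X$ has *edge length* at most $L$ if adjacent vertices of $\operatorname{conv}(X)$ differ in at most $L$ coordinates. For the bases of a matroid, $L=2$.

We say that $h$ has *curvature* at most $\gamma>0$ if for every $x\in X$ there is a vector $g_x\in\mathbb R^n$ with

$$\big|h(y)-h(x)-g_x^\top(y-x)\big|\le\gamma\,|x\triangle y|^2\qquad\text{for all }y\in\{0,1\}^n. \tag{2}$$

Only binary points appear in (2), so separable terms do not contribute to the curvature. They do affect a continuous relaxation, and this is the source of the advantage of the decomposition.

#### Explicit Multipliers

For each variable $i$, define its *tolerance*

$$\delta_i=\min\left\{\frac{f(y)-f^*}{|y\triangle x^*|}\ \middle|\ y\text{ adjacent to }x^*,\ y_i\ne x_i^*\right\},$$

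where $\min\emptyset=\infty$. Sort the tolerances as $\delta_{(1)}\le\dots\le\delta_{(n)}$ and let $r_i$ be the position of variable $i$. Let $m$ be the largest $r$ with $\delta_{(r)}<4\gamma r$, and let $m=0$ if there is none. This definition has the form of the step-up rule of Benjamini and Hochberg [5].

With $w=c+g_{x^*}$, we set

$$\lambda_i=w_i-\gamma(2r_i-1)(1-2x_i^*). \tag{3}$$

The multipliers thus depart from the linearization $w$ mainly on variables with a large tolerance.

**Lemma 2.** *If $m=0$, then $x^*$ solves both subproblems for the multipliers (3), so that $LD(\lambda)=f^*$. In general, every branch and bound-tree has at most $ne^{5m}$ critical nodes.*

*Proof.* Let $x$ be binary and $S=x\triangle x^*$. The positions $r_i$ are distinct, so $\sum_{i\in S}(2r_i-1)\ge|S|^2$. By (2),

$$f(x)-f^*\ge w^\top(x-x^*)-\gamma|S|^2\ge\lambda^\top(x-x^*).$$

Hence $x^*$ solves the left subproblem.

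Next let $y$ be adjacent to $x^*$, let $D=y\triangle x^*$, and let $R=\max_{i\in D}r_i$. As $|D|\le R$, inequality (2) gives

$$\lambda^\top(y-x^*)\ge f(y)-f^*-\gamma|D|^2-2\gamma|D|R\ge f(y)-f^*-3\gamma|D|R .$$

If $R>m$, then $f(y)-f^*\ge|D|\delta_{(R)}\ge4\gamma|D|R$, so the right-hand side is at least $\gamma|D|R$. If $R\le m$, it is at least $-3\gamma|D|m$. Put $p_i=r_i$ for $r_i>m$ and $p_i=-3m$ otherwise. In both cases,

$$\lambda^\top(y-x^*)\ge\gamma\sum_{i\in y\triangle x^*}p_i=\gamma\sum_{i=1}^np_i(1-2x_i^*)(y_i-x_i^*). \tag{4}$$

Both sides are linear in $y-x^*$, and the edge directions at $x^*$ generate a cone containing $X-x^*$. Therefore (4) holds for all $y\in X$. For $m=0$, this proves the first claim, and no node is critical.

For $m\ge1$ we count nodes as in [7]. Given a node, let $S$ be the set of variables fixed to the value opposite to $x^*$. By (4), the bound of the node is at least

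$$f^*+\gamma\Big(\sum_{i\in S,\ r_i>m}r_i-3m^2\Big).$$

For a critical node, the sum is thus less than $3m^2$. The number of sets $S$ with this property is at most

$$2^m e^{3m}\prod_{r\ge1}\big(1+e^{-r/m}\big)\le2^me^{4m}\le e^{5m}.$$

Different nodes of the same depth have different sets $S$, and critical nodes have depth less than $n$. □

#### Random Nominal Costs

Now let $X$ and $h$ be fixed and let $c_1,\dots,c_n$ be independent, where $c_i$ has a density bounded by $\phi_i$. Put $\Phi=\sum_i\phi_i$. The solution $x^*$ is then almost surely unique.

A large value of $m$ forces many near-ties at the same time. To bound their probability, we extend the argument of [4] to several coefficients, an idea also used by Röglin and Teng [15]. Call a sequence $(i_1,\dots,i_k)$ of distinct indices an *$s$-chain* if, for each $t$, some $y\in X$ with $f(y)\le f^*+s$ differs from $x^*$ in $i_t$ and agrees with $x^*$ in $i_{t+1},\dots,i_k$.

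**Lemma 3.** *The expected number of $s$-chains of length $k$ is at most $(2\Phi s)^k$.*

*Proof.* Fix a sequence, let $I$ be its set of indices, and condition on the costs outside $I$. Fix a pattern $\xi\in\{0,1\}^I$. Let $\Delta_t$ be the difference

$$\min\{f(y)\mid y\in X,\ y_{i_t}\ne\xi_{i_t},\ y_{i_u}=\xi_{i_u}\text{ for }u>t\}-\min\{f(x)\mid x\in X,\ x_I=\xi\}.$$

If the sequence is an $s$-chain and $x_I^*=\xi$, then all these sets are nonempty and $\Delta_t\in[0,s]$ for all $t$.

The costs $c_{i_u}$ with $u>t$ cancel in $\Delta_t$. Hence $\Delta_t$ equals $\pm c_{i_t}$ plus a function of $c_{i_1},\dots,c_{i_{t-1}}$. Revealing the costs in this order, we see that all $\Delta_t$ lie in $[0,s]$ with probability at most $\prod_t(\phi_{i_t}s)$. It remains to sum over the $2^k$ patterns and over all sequences. □

**Theorem 1.** *Let $X$ have edge length at most $L$, let $h$ have curvature at most $\gamma$, and let the costs be independent with density bounds summing to $\Phi$.*

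*(i) With probability at least $1-160L\gamma\Phi$ we have $m=0$, so that there is no duality gap.*

*(ii) Let $L\gamma\Phi\le1/64$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon$, every branch and bound-tree has at most $n(2/\varepsilon)^{29L}$ critical nodes.*

*Proof.* Let $j\ge1$ be a power of two and put

$$\ell=\min\{2j,L\},\qquad s=8\gamma j\ell,\qquad k=\lceil j/(2\ell)\rceil .$$

Assume $j\le m<2j$. By maximality of $m$, the set $U=\{i\mid\delta_i<4\gamma m\}$ has exactly $m$ elements. For $i\in U$, choose a neighbor $y^i$ attaining $\delta_i$ and let $D_i=y^i\triangle x^*$. Every variable in $D_i$ has tolerance at most $\delta_i$, so $D_i\subseteq U$. Consequently $|D_i|\le\ell$ and $f(y^i)-f^*=|D_i|\delta_i\le s$.

Choose $i_1,\dots,i_k\in U$ successively such that $i_t\notin D_{i_1}\cup\dots\cup D_{i_{t-1}}$. The result is an $s$-chain, and each step offers at least $j-(k-1)\ell>j/2$ choices. Lemma 3 and Markov's inequality yield

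$$\Pr(j\le m<2j)\le\frac{(2\Phi s)^k}{(j/2)^k}=(32\ell\gamma\Phi)^k. \tag{5}$$

Let $u=32L\gamma\Phi$. We may assume $u\le1/2$, since otherwise (i) is trivial. We sum (5) over three ranges.

- The terms with $2j\le L$ have $k=1$ and sum to at most $2u$.
- The two terms with $L/2<j\le2L$ are equal to $u$.
- The terms with $j>2L$ are powers $u^k$ with distinct exponents $k\ge2$, and they sum to at most $u$.

Thus $\Pr(m\ge1)\le5u$, which proves (i).

For (ii), let $R=\lceil\log_2(1/\varepsilon)\rceil$. If $m\ge4LR$, then $j>2LR$ and hence $k>R$. By (5), this has probability at most $2^{-R}\le\varepsilon$. Otherwise Lemma 2 bounds the number of critical nodes by $ne^{20LR}\le n(2/\varepsilon)^{29L}$. □

### 2.2 Ellipsoidal Uncertainty Case

#### Curvature of the Risk Term

**Lemma 4.** *Let $A$ be positive semidefinite with $A_{ii}\le\bar a$ and $|A_{ij}|\le\rho\bar a$ for $i\ne j$. If $x^\top Ax\ge V>0$ for all $x\in X$, then $h(x)=\Omega\sqrt{x^\top Ax}$ has curvature at most*

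$$\gamma=\frac\Omega2\left(\frac{\rho\bar a}{V^{1/2}}+\frac{(1+2\rho n)^2\bar a^2}{V^{3/2}}\right).$$

*For $A=\mathrm{Diag}(a)$, one may take $g_x=\Omega a/(2\sqrt{a^\top x})$.*

*Proof.* Let $x\in X$ and $y\in\{0,1\}^n$, and put $p=x^\top Ax$, $q=y^\top Ay$, and $d=|x\triangle y|$. We have

$$\sqrt q-\sqrt p=\frac{q-p}{2\sqrt p}-\frac{(q-p)^2}{2\sqrt p\,(\sqrt p+\sqrt q)^2}. \tag{6}$$

Changing one variable at a time shows $|q-p|\le(1+2\rho n)\bar ad$. Moreover, let $b_i=2(Ax)_i+(1-2x_i)A_{ii}$. Then $q-p-b^\top(y-x)$ is the off-diagonal part of $(y-x)^\top A(y-x)$, and its absolute value is at most $\rho\bar ad^2$. The claim follows with $g_x=\Omega b/(2\sqrt p)$. □

**Corollary 1.** *In the setting of Theorem 1 and Lemma 4, let $L$, $\bar a$, and all $\phi_i$ be bounded by constants, and let $V\ge\beta(n+\rho n^2)$ for a constant $\beta>0$. Then a duality gap occurs with probability $O\big(\Omega\sqrt{\rho+1/n}\big)$.*

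In the uncorrelated case this is $O(\Omega/\sqrt n)$. The corollary also covers weak correlations, although the left subproblem is strongly *NP*-hard for general $A$ [3].

#### Tightness of the Bound

The linear dependence on $L\gamma\Phi$ in Theorem 1 cannot be improved, even for balls.

**Theorem 2.** *Let $L$ be even and let $n$ be a multiple of $L$. There is a set $X\subseteq\{0,1\}^n$ of edge length at most $L$, with all solutions of cardinality $n/2$, that has the following property. Let the costs be independent and uniform on $[0,1]$, let $h(x)=\Omega\sqrt{|x|}$, and let $\gamma=\Omega/(2(n/2)^{3/2})$ be the curvature bound of Lemma 4. If $L\gamma n\le1$, then a duality gap occurs with probability at least $L\gamma n/3500$.*

*Proof.* Let $X_0$ be a maximal family of $(L/2)$-subsets of $\{1,\dots,L\}$ with pairwise Hamming distance at least $L/12$. Let $X$ be the product of $n/L$ copies of $X_0$. Since $h$ is constant on $X$, the solution $x^*$ maximizes $\sum_i(\frac12-c_i)x_i$ in each block.

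Consider one block. The maximum over all $(L/2)$-subsets has expectation

$$\sum_{r=1}^{L/2}\Big(\frac12-\frac r{L+1}\Big)=\frac{L^2}{8(L+1)}\ge\frac L{12}.$$

By maximality of $X_0$, restricting to $X_0$ loses at most $L/24$. Hence $\sum_i\mathrm E[(\frac12-c_i)x_i^*]\ge L/24$.

There is a threshold $\theta_i\in[-\infty,\infty]$, depending only on the other costs, such that almost surely $x_i^*=1$ if and only if $c_i<\theta_i$. Integrating over $c_i$ gives $\mathrm E[(\frac12-c_i)x_i^*]\le\frac18\Pr(0<\theta_i<1)$. So some $i$ satisfies $\Pr(0<\theta_i<1)\ge1/3$.

The best solution with $y_i\ne x_i^*$ costs $|c_i-\theta_i|$ more than $x^*$. Let $s=\gamma L^2/1152\le1$. With probability at least $s/3$, there is thus a solution $y\ne x^*$ that differs from $x^*$ only in this block and has $f(y)<f^*+s$. In that case $d=|y\setminus x^*|\ge L/24$. By Lemma 1 and (1), the root bound is less than $f^*+s/2-\gamma d^2/4\le f^*$.

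The blocks are independent, so a gap occurs with probability at least $1-\exp(-L\gamma n/3456)\ge L\gamma n/3500$. □

#### Comparison with the SOCP Bound

In the uncorrelated case, the SOCP approach minimizes

$$\tilde f(z)=c^\top z+\Omega\Big(\sum_ia_iz_i^2\Big)^{1/2}$$

over a convex set in each node. We define an *SOCP certificate* as a family of convex sets that cover $X$ and on each of which $\tilde f\ge f^*$. The leaves of a finished run form such a family. This remains true for arbitrary disjunctions and for arbitrary cuts in the $x$-variables that are valid for the feasible solutions of a node.

We bound the size of certificates by a midpoint argument in the spirit of [8, 13]. We use that $\{0,1\}^d$ contains at least $e^{d/8}$ vectors of pairwise distance at least $d/4$. They can be chosen greedily, since by Hoeffding's inequality a ball of radius $d/4$ contains at most $e^{-d/8}2^d$ points.

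**Lemma 5.** *Let $\tau=\Omega/(2\sqrt{a^\top x^*})$, $w=c+\tau a$, and $b>0$. Assume that there are $d$ disjoint pairs $\{i,i'\}$ with*

$$x_i^*=1,\qquad x_{i'}^*=0,\qquad a_i+a_{i'}\ge b,\qquad|w_i-w_{i'}|<\tau b/16,$$

*such that exchanging any subset of the pairs in $x^*$ gives a feasible solution. Then every SOCP certificate has at least $e^{d/8}$ members.*

*Proof.* Choose at least $e^{d/8}$ of these solutions such that any two differ in at least $d/4$ pairs. Let $z$ be the midpoint of two of them. By concavity of the square root,

$$\tilde f(z)\le f^*+w^\top(z-x^*)-\tau\sum_ia_iz_i(1-z_i)<f^*+\frac{d\tau b}{16}-\tau\cdot\frac d4\cdot\frac b4=f^*.$$

Hence no member of a certificate contains two of the chosen solutions. □

## 3 Applications

### 3.1 The Selection Problem With Ellipsoidal Uncertainty

Let $X=\{x\in\{0,1\}^n\mid|x|=k\}$, where $k=\lfloor\alpha n\rfloor$ and $\alpha\in(0,1)$ is fixed. Let the costs be independent and uniform on $[0,1]$, and let $h(x)=\Omega\sqrt{|x|}$. This problem can be solved by sorting, so it isolates the strength of the bound. It shows that a restriction on $L\gamma\Phi$ is necessary in Theorem 1(ii).

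**Theorem 3.** *Let $\Omega=tk^{3/2}/n$ for a fixed $t>0$.*

*(i) If $t<1$, then for each $\varepsilon>0$ there is a constant $C$ such that, with probability at least $1-\varepsilon$, every tree has at most $Cn$ critical nodes.*

*(ii) If $t>1$, then there is an $\varepsilon>0$ such that w.h.p. every complete tree has at least $2^{\varepsilon n}$ leaves.*

*(iii) For every $t>0$, there is an $\varepsilon>0$ such that w.h.p. every SOCP certificate has at least $2^{\varepsilon n}$ members.*

*Proof.* Number the items such that $c_1<\dots<c_n$, and let $\tau=\Omega/(2\sqrt k)$.

(i) Set all multipliers to $c_k+\tau$, so that the objective of the right subproblem is constant. Put $r_i=i-k$ for $i>k$ and $r_i=k+1-i$ for $i\le k$. Let $x$ be binary and $S=x\triangle x^*$. At least $\big||x|-k\big|$ elements of $S$ lie on the same side of $k+\frac12$, so $(|x|-k)^2\le2\sum_{i\in S}r_i$. By (6),

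$$f(x)-f^*-\lambda^\top(x-x^*)\ge\sum_{i\in S}|c_i-c_k|-\frac t{2n}(|x|-k)^2\ge\sum_{i\in S}\Big(|c_i-c_k|-\frac{tr_i}n\Big). \tag{7}$$

Fix $t'\in(t,1)$ and let $\beta=(t'-t)/2$. For $r=|i-k|\ge1$, the distance $|c_i-c_k|$ is distributed as the $r$-th smallest of $n$ uniform variables. By Chernoff's bound, it is less than $t'r/n$ with probability at most $(t'e^{1-t'})^r$, and these bounds are summable.

Hence there is a constant $M$ such that, with probability at least $1-\varepsilon$, every term of (7) with $r_i>M$ is at least $\beta r_i/n$. The other terms sum to at least $-2M^2/n$. A critical node can then fix a variable $i$ opposite to $x^*$ only if $r_i\le\max\{M,2M^2/\beta\}$. As in Lemma 2, the number of critical nodes of each depth is bounded by a constant.

(ii) Let $F(j)=f(\{1,\dots,j\})$. For $j=\lfloor\beta n\rfloor$ with fixed $\beta\in(0,1)$, the ratio $F(j)/j$ converges in probability to

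$$\psi(\beta)=\beta/2+t\alpha^{3/2}/\sqrt\beta .$$

Since $\psi'(\alpha)=(1-t)/2<0$, we can fix $\beta\in(\alpha,1)$ with $\psi(\beta)<\psi(\alpha)$.

Consider any node with at most $\varepsilon n$ fixings, where $\varepsilon$ is small. Let $J$ contain the variables fixed to one, let $B$ contain the free variables among the first $j$, and put $p=(k-|J|)/|B|\in[0,1]$. The combination of $J\cup B$ and $J$ with weights $p$ and $1-p$ has coordinate sum $k$, so Lemma 1 applies. As $f$ is monotone and subadditive, the bound of the node is at most

$$pF(j)+f(J)\le\frac{kF(j)}{j-\varepsilon n}+\varepsilon n+\Omega\sqrt{\varepsilon n}=n\big(\alpha\psi(\beta)+O(\sqrt\varepsilon)+o(1)\big).$$

For small $\varepsilon$, this is less than $f^*=n(\alpha\psi(\alpha)+o(1))$. Thus w.h.p. all nodes of depth at most $\varepsilon n$ are critical.

(iii) Apply Lemma 5 with $b=2$ to the pairs $\{k+1-r,k+r\}$ for $r\le d=\lfloor\eta n\rfloor$. Their cost differences are w.h.p. at most $2\eta+o(1)$, while $\tau\to t\alpha/2$. Any sufficiently small constant $\eta>0$ therefore works. □

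### 3.2 The Minimum Spanning Tree Problem With Ellipsoidal Uncertainty

In the instances of [3], the graph is complete, each nominal cost is drawn from an interval, and the standard deviation is drawn between zero and that cost. We take these draws to be continuous and uniform. After scaling, the edges of $K_N$ have costs $c_e$ and variances $a_e=(u_ec_e)^2$, where all $c_e$ and $u_e$ are independent and uniform on $[0,1]$. The facts on random graphs used below can be found in [11].

**Theorem 4.** *Consider these instances for a fixed $\Omega>0$.*

*(i) A duality gap occurs with probability $O(N^{-1/2}\ln^8N)$.*

*(ii) There is an $\varepsilon>0$ such that w.h.p. every SOCP certificate has at least $\exp(\varepsilon\sqrt N/\ln N)$ members.*

*Proof.* (i) Let $p=6\ln N/N$ and call an edge *light* if $c_e\le p$. Put $s_e=u_ec_e$, so that $\Pr(s_e\le s)=s(1+\ln(1/s))$. The following statements hold with probability $1-O(N^{-1}\ln N)$.

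- (a) The edges with $c_e\le p/2$ form a connected spanning graph.
- (b) The number $n$ of light edges is at most $4N\ln N$.
- (c) All edges satisfy $s_e\ge N^{-3}$.
- (d) Every spanning tree has variance at least $V:=1/(8N\ln^2N)$.

For (d), note that the expected number of edges with $s_e\le1/(2N\ln N)$ is $(\frac14+o(1))N$. By Chernoff's bound there are fewer than $N/3$ of them, so every spanning tree has at least $N/2$ other edges.

We first restrict the problem to the light edges. Condition on the set of light edges and on their values $s_e$. This fixes $X$ and $h$. The pair $(c_e,s_e)$ has joint density $1/c$ on $0<s<c<1$, so the light costs remain independent, with density bounds

$$\phi_e=\frac1{s_e\ln(p/s_e)}.$$

The probability that $e$ is light with $s_e\in ds$ is $\ln(p/s)\,ds$. Hence the sum of $\phi_e$ over the light edges with $s_e\ge N^{-3}$ has expectation

$$\binom N2\int_{N^{-3}}^p\frac{ds}s=O(N^2\ln N).$$

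Whenever the light graph is connected and satisfies (c) and (d), we apply Theorem 1 with $L=2$. By Lemma 4, we may take

$$\gamma=\frac{\Omega p^4}{2V^{3/2}}=O(N^{-5/2}\ln^7N).$$

Taking expectations, we find that with probability $1-O(N^{-1/2}\ln^8N)$, statements (a)–(d) hold and the restricted problem has $m=0$.

In this event, let $x^*$ be the restricted optimum and let $\lambda$ be given by (3). For large $N$, each light edge satisfies

$$\lambda_e\le c_e+\frac{\Omega p^2}{2\sqrt V}+2\gamma n\le c_e+\frac p2 .$$

Extend $\lambda$ to the other edges by $\lambda_e=c_e>p$. Since $h$ is monotone, $x^*$ still solves the left subproblem. By (a), the edges with $\lambda_e\le p$ connect all vertices, so $x^*$ still solves the right subproblem. Hence $x^*$ is optimal in $K_N$, and there is no gap.

(ii) Let $\tau$ and $w$ be as in Lemma 5. By the proof of (i), w.h.p. $V\le a^\top x^*\le Np^2$. Thus

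$$\tau_0:=\frac\Omega{2p\sqrt N}\le\tau=o(N),$$

where $\tau_0$ is of order $\sqrt N/\ln N$. By concavity, $f(y)\le f^*+w^\top(y-x^*)$ for all $y\in X$. Therefore $x^*$ is a minimum spanning tree for $w$.

Let $H$ be the graph of edges with $c_e\le2/N$. W.h.p. it has a component $W$ with at least $N/2$ vertices and at least $N/10$ isolated vertices. Condition on $H$, and call an edge *cheap* if $c_e\le5/N$. An isolated vertex of $H$ has no cheap edge to a vertex outside $W$ with probability at least $1/5$. These events have covariances $O(1/N)$, so w.h.p. at least $N/100$ isolated vertices have this property.

Call such a vertex *flexible* if it has exactly two cheap edges $e,e'$ and these satisfy

$$c_e,c_{e'}\in[3/N,4/N],\qquad|c_e-c_{e'}|\le\eta:=\frac{\tau_0}{2N^2},\qquad u_e,u_{e'}\ge0.99 .$$

This depends only on its edges to $W$. It occurs independently for the different vertices, with probability of order $N^2\cdot\eta/N$, that is, of order $\tau_0/N$. So w.h.p. the number of flexible vertices is at least a constant multiple of $\tau_0$.

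We apply Lemma 5 to the pairs $\{e,e'\}$ with $b=16/N^2$. We have $a_e+a_{e'}\ge b$ and, for large $N$,

$$|w_e-w_{e'}|\le\eta+\tau\Big(\frac{0.32}{N^2}+\frac{8\eta}N\Big)<\frac\tau{N^2}=\frac{\tau b}{16}.$$

It remains to check the exchanges. All edges have $w_e\ge c_e$, and cheap edges have $w_e=(1+o(1))c_e$. Thus $e$ and $e'$ are the two edges of least weight at their flexible vertex, and $x^*$ contains at least one of them. All edges of $H$ have weight less than $3/N$, so $W$ lies in a subtree $Q$ of $x^*$ whose edges have weight less than $3/N$. This subtree contains no flexible vertex. After contracting $Q$, the edges $e$ and $e'$ are parallel. Hence $x^*$ contains exactly one edge of each pair, and any set of exchanges gives a spanning tree. □

### 3.3 The Shortest Path Problem With Ellipsoidal Uncertainty

Adjacent paths in a grid can be almost disjoint, so the edge length is large. We show that the behavior of the decomposition changes as well.

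Our model differs from the grid instances of [3], which have uniform arc costs. The variables are the vertices of the $N\times N$ grid, and $X$ consists of the monotone paths between two opposite corners. We set $c_v=-\omega_v$ with independent standard exponential weights $\omega_v$. The variances $a_v\in[0,1]$ are independent and identically distributed with mean $\mu>0$, and they are independent of $\omega$.

Let $G_\ell$ be the maximum weight of a monotone path in an $\ell\times\ell$ square. We use two known results.

- (F1) $\mathrm E(G_\ell-4\ell)^2=O(\ell^{2/3})$, by [12, 14].
- (F2) There is a constant $C$ such that, for large $\ell$ and with probability at least $3/4$, the square contains two disjoint monotone paths with at least $2\ell-C$ vertices each and total weight at least $8\ell-C\ell^{1/3}$ [2, Theorem 3.1].

**Theorem 5.** *In this model, for every fixed $\Omega>0$ there is an $\varepsilon>0$ such that w.h.p. every complete tree has at least $\exp(\varepsilon N^{1/4})$ leaves.*

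*Proof.* We first show that w.h.p.

$$f^*\ge-4N+\Omega\sqrt{2\mu N}-o(\sqrt N). \tag{8}$$

Let $B=\mu(2N-1)$, $\theta=\Omega/\sqrt B$, and $\xi_v=\mu-a_v$. Let $G'$ be the maximum weight of a path in $X$ for the weights $\omega_v+\theta\xi_v$. Since $\sqrt z\ge\sqrt B-(B-z)_+/\sqrt B$ for $z\ge0$, we have $f^*\ge\Omega\sqrt B-\max\{G_N,G'\}$.

We compare $G'$ with $G_N$ one vertex at a time, as in [6]. Let $\psi$ be convex, nondecreasing, and Lipschitz, and let $\Psi(s)=\mathrm E\psi(\omega_v+s)$. The function $e^{-s}\Psi'(s)=\int_s^\infty\psi'(u)e^{-u}du$ is nonincreasing, so $\Psi(s)\le\Psi(0)+\Psi'(0)(e^s-1)$ for all $s$. As $\xi_v$ has mean zero and $|\xi_v|\le1$, we obtain for $\theta\le1$ that

$$\mathrm E\Psi(\theta\xi_v)\le\Psi(0)+\Psi'(0)\theta^2\le\Psi(\theta^2).$$

Applying this to every vertex and using (F1) gives

$$\mathrm E(G'-4N)_+\le\mathrm E\big(G_N+\Omega^2/\mu-4N\big)_+=O(N^{1/3}).$$

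Now (8) follows from Markov's inequality.

Next, for a small constant $\eta>0$, place $q=\lfloor\eta N^{1/4}\rfloor$ disjoint squares of side $\ell=\lfloor N/q\rfloor$ along the diagonal. Call a square *good* if it has two corner-to-corner paths that share at most $C'$ vertices and have weight at least $4\ell-C'\ell^{1/3}$ each. The paths in (F2) can be extended to the corners, and neither has weight above $G_\ell$. So for a large absolute constant $C'$, each square is good with probability at least $2/3$.

By independence, (F1), and Chebyshev's inequality, w.h.p. at least $q/2$ squares are good and the deficits $(4\ell-G_\ell)_+$ of all squares sum to at most $C'q\ell^{1/3}$.

Choose one of the two paths in each good square and a heaviest path in every other square, and join them to an element of $X$. Each resulting path has weight at least

$$4q\ell-2C'q\ell^{1/3}\ge4N-3C'\eta^{2/3}\sqrt N .$$

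Select at least $e^{q/16}$ of these paths such that any two differ in at least $q/8$ squares. Two selected paths $y,y'$ then satisfy $|y\setminus y'|\ge N/5$.

The selection depends only on $\omega$. By Hoeffding's inequality and a union bound over at most $2\cdot4^q$ sets, w.h.p. every set $S$ of the form $y\cup y'$ or $y\cap y'$ has variance at most $\mu|S|+N^{2/3}$. By Lemma 1 and (1) with $u\ge1/10$, a node containing two selected paths has bound at most

$$-4N+3C'\eta^{2/3}\sqrt N+\Big(1-\frac1{800}\Big)\Omega\sqrt{2\mu N}+\Omega N^{1/3}.$$

For small $\eta$, this node is critical by (8). In a complete tree, the selected paths therefore lie in different leaves. □

## 4 Conclusion

Under independent perturbations of the nominal costs, the worst-case probability of a duality gap is governed by the product $L\gamma\Phi$. When this product is small, the decomposition is usually exact, and the optimal multipliers (3) can be read off from the neighbors of the optimal solution. On the spanning tree instances of [3], the root node asymptotically suffices, whereas SOCP certificates have superpolynomial size.

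Our statements concern the exact Lagrangean dual. They do not bound the number of subgradient steps, and their constants are too large to predict the node counts observed in [3]. It remains open whether the exponent $1/4$ in Theorem 5 is optimal and whether that theorem extends to uniform arc costs.
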